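# How Much Can Smoothing across Quantiles Help? Exact Minimax Estimation of the Quantile-Crossing Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantile-crossing spectrum describes serial dependence as a function of frequency and quantile level. Estimators such as spline autoregression smooth this function across levels to gain accuracy. This paper determines how much any estimator can gain in this way. We derive the exact local asymptotic minimax mean-square error at a general weakly dependent process, which may be nonlinear and time-irreversible, under Sobolev smoothness in frequency and a general quadratic smoothness constraint in the level. A single rank-based estimator attains this error without knowing either smoothness. At nondegenerate processes, smoothness in the level leaves the rate unchanged and lowers the constant. The sharp bound on the improvement is set by an effective number of independent levels, which is 3.94 for the range $[0.05,0.95]$ near white noise. Over classes with geometrically decaying autocovariances there is no first-order improvement.

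*Keywords*: adaptive estimation, copula spectrum, Pinsker constant, quantile-frequency analysis, shrinkage, spline autoregression.

## 1 Introduction

Consider observations $y_1,\dots,y_n$ from a strictly stationary process with continuous marginal distribution function $F$ and quantile function $q$. Its crossings of the $\alpha$-quantile are recorded by $u_t(\alpha):=\alpha-I(y_t\le q(\alpha))$. Put

$$R(\tau,\alpha,\beta):=\mathrm E\{u_t(\alpha)u_{t-\tau}(\beta)\},\qquad S(\omega,\alpha,\beta):=\sum_{\tau=-\infty}^\infty R(\tau,\alpha,\beta)e^{-\mathrm i\omega\tau}.$$

We drop $\beta$ when $\beta=\alpha$. The function $S(\omega,\alpha)$ is the quantile-crossing spectrum. Lag-window (LW) and smoothed-periodogram estimators of it were studied by Hagemann (2013) and Kley et al. (2016), and related estimators by Li (2012) and Dette et al. (2015). None of these pools information across levels.

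Li (2024) argued that pooling neighboring levels should help in the way that pooling neighboring frequencies does, and proposed spline autoregression (SAR) for this purpose. That paper proves convergence to an autoregressive approximation of fixed order. Its simulations, with data-driven order, show reductions of 3–5% in root mean-square error over level-by-level autoregression. It leaves open how large the benefit can be and which estimator obtains all of it.

We answer both questions in the minimax sense. Theorems 1 and 2 give the exact asymptotic risk and an estimator that attains it adaptively. Theorem 3 gives the sharp bound on the gain over LW estimators. Theorem 4 shows that the gain disappears over classes with geometric decay. The lower bounds cover every function of the data, including SAR with any rule for its order and penalty.

Exact constants go back to Pinsker (1980). For the ordinary spectrum of a Gaussian series, they were obtained by Efroimovich and Pinsker (1981), Golubev (1993) and Efromovich (1998). Matsuda (2022) proved exact adaptivity of blockwise Efron–Morris shrinkage for finite-dimensional signals in white Gaussian noise. We know of no exact constant for a quantile-based spectrum.

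The problem here has no Gaussian likelihood, and its noise is strongly correlated across levels. The noise covariance also varies with frequency and need not commute with the smoothness constraint. Our main step is to perturb a general stationary process so that its marginals stay exactly uniform, its spectrum moves in prescribed smooth directions, and its Fisher information obeys an operator version of Whittle's formula.

Section 2 formulates the problem, and Section 3 defines the estimator. Section 4 states the minimax theorems, and Section 5 evaluates the gain. Section 6 treats geometric decay, and Section 7 concludes. The longer proofs are in Appendices I–III.

## 2 Minimax Estimation of the Quantile-Crossing Spectrum

The spectrum and the estimators constructed below are unchanged when $y_t$ is replaced by $F(y_t)$. We therefore take $F$ uniform on $[0,1]$, so our lower bounds hold even when $F$ is known.

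Fix $J=[\underline\alpha,\overline\alpha]\subset(0,1)$ and a measure $\nu$ with positive continuous density on $J$. Let $H:=L^2(\nu)$, with norm $\|\cdot\|$. For a process with law $P$, define

$$\mathrm{MSE}(\hat S,P):=\mathrm E\,\frac1{2\pi}\int_{-\pi}^{\pi}\|\hat S(\omega,\cdot)-S(\omega,\cdot)\|^2\,d\omega .$$

Let $\hat q(\alpha)$ be the $\lceil n\alpha\rceil$-th order statistic, and let $\hat u_t(\alpha):=\alpha-I(y_t\le\hat q(\alpha))$. For $\tau\ge0$, put

$$\hat R(\tau,\alpha,\beta)=\hat R(-\tau,\beta,\alpha):=n^{-1}\sum_{t=\tau+1}^n\hat u_t(\alpha)\hat u_{t-\tau}(\beta).$$

We regard $R_\tau:=R(\tau,\cdot)$ and $\hat R_\tau:=\hat R(\tau,\cdot)$ as elements of $H$. Estimates $\check R_\tau$ of $R_\tau$ define

$$\hat S(\omega,\alpha)=\alpha(1-\alpha)+2\sum_{\tau\ge1}\check R_\tau(\alpha)\cos(\omega\tau),\tag{1}$$

whose loss is $2\sum_{\tau\ge1}\|\check R_\tau-R_\tau\|^2$. An *LW estimator* has $\check R_\tau=w_\tau\hat R_\tau$, with nonrandom weights $w_\tau\in[0,1]$ that may depend on $n$.

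Let $W^r$ be the $L^2$ Sobolev space of order $r$ on $J$. Smoothness in the level is measured by the norm $\|\cdot\|_A$ of any Hilbert space $\mathcal A$ that embeds continuously in $W^1$ and contains the polynomials as a dense subspace. The cubic-spline penalty corresponds to $\mathcal A=W^2$. Spaces of analytic functions are also allowed. For $s>1/2$, we impose

$$Q(P):=\sum_{\tau\ge1}\tau^{2s}\|R_\tau\|_A^2\le\bar Q.\tag{2}$$

A family of stationary laws is called *regular* if its members satisfy the following conditions with common constants.

**(A1)** For every $k\ge2$ and $\epsilon\in(0,1)$, and all intervals $I_1,\dots,I_k\subset[0,1]$,
$$\sum_{t_2,\dots,t_k}\big|\mathrm{cum}\{I(y_0\in I_1),I(y_{t_2}\in I_2),\dots,I(y_{t_k}\in I_k)\}\big|\le C_{k,\epsilon}|I_1|^{1-\epsilon}.$$

**(A2)** For some $a>0$, $\sum_{|\tau|>h}|R(\tau,\alpha,\beta)|\le Ch^{-a}$ for all $h\ge1$ and all $\alpha,\beta$.

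Geometric strong mixing implies both conditions. In that case the cumulant in (A1) decays geometrically in the diameter of its time indices (Kley et al. 2016, Proposition 3.1), and it is also $O(|I_1|)$.

The risk will be localized at a stationary law $P_0$, whose covariances and spectrum are denoted by $R^0$ and $S_0$. Our only assumption on $P_0$ is the following.

**(A3)** $Q_*:=\bar Q-Q(P_0)>0$, and $\sum_\tau\rho_\tau<\infty$, where $\rho_\tau$ is the maximal correlation of $y_0$ and $y_\tau$ under $P_0$.

The summability holds for every function of finitely many consecutive values of a stable Gaussian vector autoregression. This includes the three examples in Li (2024).

Let $\mathcal N_\delta$ consist of the laws that satisfy (2) and are close to $P_0$ in two senses: $|S(\omega,\alpha,\beta)-S_0(\omega,\alpha,\beta)|\le\delta$ everywhere, and the two laws of $(y_1,\dots,y_{\lfloor1/\delta\rfloor})$ are within $\delta$ in total variation. The local asymptotic risk of a sequence of estimators is

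$$\mathcal R(\hat S):=\lim_{\delta\downarrow0}\ \sup_{\text{regular }\mathcal P\subset\mathcal N_\delta}\ \limsup_{n\to\infty}\ n^{2s/(2s+1)}\sup_{P\in\mathcal P}\mathrm{MSE}(\hat S,P).\tag{3}$$

Throughout, $\mathbf I$ is the identity, $\|\cdot\|_2$ is the Hilbert–Schmidt norm, and $(f\otimes g)h:=\langle g,h\rangle f$.

## 3 Block Shrinkage Estimator

Put $m:=\lceil\log n\rceil$ and $\lambda:=1/\log n$. Arrange the sample autocovariances in segments
$$Y_j:=\sqrt n\,(\hat R_{(j-1)m+1},\dots,\hat R_{jm})\in H^m .$$
Group the segments into blocks $\{j:j_k\le j<j_{k+1}\}$, where $j_1=1$ and $j_{k+1}=j_k+\lceil\lambda j_k\rceil$. Only the blocks with $mj_k\le\sqrt n$ are used. At later lags we set $\check R_\tau=0$.

Let $\hat r_k:=\hat R(k,\alpha,\beta)I(|k|\le n^{1/4})$. The noise covariance of a segment is estimated by the finite-rank operator $\hat T$ on $H^m$ whose $(i,i')$ entry has kernel $\sum_k\hat r_k\hat r_{k+i-i'}$. For a block $B$ of $N$ segments, define

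$$\hat V:=N^{-1}\sum_{j\in B}Y_j\otimes Y_j,\qquad U(D):=\mathrm{tr}(D\hat VD^*)-2\,\mathrm{tr}(D\hat T),\qquad\hat D:=\hat T(\hat V+\lambda\mathbf I)^{-1}.$$

Up to a constant, $U(D)$ estimates the loss of the rule $Y_j\mapsto(\mathbf I-D)Y_j$. The operator $\hat D$ minimizes $U(D)+\lambda\|D\|_2^2$. For $j\in B$, set

$$(\check R_{(j-1)m+1},\dots,\check R_{jm}):=n^{-1/2}(\mathbf I-\hat D)Y_j\cdot I\{U(\hat D)+\lambda<U(\mathbf I)\}.$$

Substitution in (1) gives the *block shrinkage estimator* $\hat S_{BS}$. It does not use $s$, $\mathcal A$, $\bar Q$ or $P_0$.

The rule is a regularized operator version of that of Efron and Morris (1972), applied in blocks as in Efroimovich and Pinsker (1984) and Matsuda (2022). Because it acts on $m$ lags at once, its smoothing across levels can vary with frequency.

## 4 Characterization of the Minimax Risk

Let $K_\omega$ be the positive operator on $H$ with kernel $|S_0(\omega,\alpha,\beta)|^2$. This kernel is the limiting covariance of periodogram ordinates at two levels. For a positive trace-class operator $K$ and $z\ge0$, define

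$$\varphi(K,z):=\inf\Big\{\mathrm{tr}\{(\mathbf I-D)K(\mathbf I-D)^*\}:\ \|Df\|^2\le z\|f\|_A^2\text{ for all }f\in\mathcal A\Big\},\tag{4}$$

where $D$ ranges over bounded operators on $H$. This is the least variance of a linear smoother across levels under a bound on its bias. It is nonincreasing in $z$ and vanishes for large $z$. Put

$$\Phi(z):=\frac1\pi\int_0^\pi\varphi(K_\omega,z)\,d\omega,\qquad\mathcal I:=\int_0^\infty\Phi(x^{2s})\,dx,\qquad\bar k:=\frac1\pi\int_0^\pi\mathrm{tr}\,K_\omega\,d\omega,$$

and

$$\Pi(x):=2\inf_{\kappa>0}\{\kappa^{-1/(2s)}x+\kappa Q_*\}=2(2s+1)\,Q_*^{1/(2s+1)}\Big(\frac{x}{2s}\Big)^{2s/(2s+1)}.\tag{5}$$

**Theorem 1.** *Under (A3), every sequence of estimators satisfies $\mathcal R(\hat S)\ge\Pi(\mathcal I)$. This remains true with $\liminf$ in place of $\limsup$ in (3).*

*Proof.* See Appendix II. ∎

**Theorem 2.** *For all $s>1/2$, $\mathcal A$, $\bar Q$ and $P_0$ satisfying (A3), $\mathcal R(\hat S_{BS})=\Pi(\mathcal I)$.*

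*Proof.* Appendix I proves the upper bound, and Theorem 1 gives equality. ∎

For scalar $K$ and $\|\cdot\|_A=\|\cdot\|$, we have $\varphi(K,z)=K(1-\sqrt z)_+^2$, and (5) reduces to Pinsker's formula.

## 5 Gain from Smoothing across Quantiles

Let $\mathcal L$ be the space of complex mean-zero functions in $L^2[0,1]$. Define $\Gamma_\tau$ on $\mathcal L$ by $\langle\phi,\Gamma_\tau\psi\rangle=\mathrm E_{P_0}\{\bar\phi(y_t)\psi(y_{t-\tau})\}$, and put
$$\mathcal S(\omega):=\sum_\tau\Gamma_\tau e^{-\mathrm i\omega\tau}.$$
Since $\|\Gamma_\tau\|=\rho_\tau$, this positive operator is norm-continuous in $\omega$. With $\chi_\alpha(y):=\alpha-I(y\le\alpha)$, we have $S_0(\omega,\alpha,\beta)=\langle\chi_\alpha,\mathcal S(\omega)\chi_\beta\rangle$. By the Schur product theorem, $K_\omega$ is increasing in $\mathcal S(\omega)$. For i.i.d. data, $\mathcal S=\mathbf I$.

As Li (2024) suggests, we compare levels through $S/v$, where $v(\alpha):=\alpha(1-\alpha)$. For an integer $r\ge1$ and $\Lambda>0$, take

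$$d\nu=\frac{d\alpha}{|J|\,v^2},\qquad\|f\|_A^2=\|f\|^2+\Lambda\int_J\{(f/v)^{(r)}\}^2d\alpha.\tag{6}$$

Then $\|v\|=\|v\|_A=1$. The least variance of a weighted average over levels is
$$k_\omega^*:=\inf\{\langle g,K_\omega g\rangle:\langle g,v\rangle=1\}.$$
Define

$$N_{\rm eff}:=\frac{\int_0^\pi\mathrm{tr}\,K_\omega\,d\omega}{\int_0^\pi k^*_\omega\,d\omega},\qquad N_J:=1+\frac12\log\frac{\overline\alpha(1-\underline\alpha)}{\underline\alpha(1-\overline\alpha)},\qquad c_s:=\int_0^1(1-x^s)^2dx .$$

**Theorem 3.** *Assume (A3) and (6).*

*(a) The minimum of $\mathcal R$ over LW estimators is $\Pi(c_s\bar k)$. Its ratio to the minimum over all estimators is therefore $\mathrm{Gain}:=(c_s\bar k/\mathcal I)^{2s/(2s+1)}$.*

*(b) For all $r$ and $\Lambda$,*
$$1\le\mathrm{Gain}\le N_{\rm eff}^{2s/(2s+1)}.$$
*For $r=1$, the gain tends to the upper bound as $\Lambda\to\infty$.*

*(c) If $c_1\mathbf I\preceq\mathcal S(\omega)\preceq c_2\mathbf I$ for all $\omega$, with $c_1>0$, then $\mathrm{Gain}>1$ and $N_{\rm eff}\le(c_2/c_1)^2N_J$. If $P_0$ is i.i.d., then $N_{\rm eff}=N_J$.*

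*Proof.* Part (a) is proved in Appendix III.

(b) The choice $D=\min(\sqrt z,1)\mathbf I$ gives $\mathcal I\le c_s\bar k$. If $D$ is feasible in (4), then $g=(\mathbf I-D)^*v$ satisfies $\langle g,v\rangle\ge1-\sqrt z$. The trace in (4) is at least $\langle g,K_\omega g\rangle$, so
$$\varphi(K_\omega,z)\ge(1-\sqrt z)_+^2\,k^*_\omega.\tag{7}$$
Integration gives the upper bound on the gain.

Let $P_r$ be the orthogonal projection in $H$ onto the functions $v\times(\text{polynomial of degree}<r)$. By the Poincaré inequality,
$$\|f\|_A^2\ge\|P_rf\|^2+a_\Lambda\|f-P_rf\|^2,\qquad a_\Lambda=1+c\Lambda,\quad c>0 .$$
Let $r=1$, $0<d<\sqrt z\le1$ and $\langle g,v\rangle=1$. Take $D=\mathbf I-(1-d)\,v\otimes g$. Then
$$\|Df\|\le d\|P_1f\|+(1+\|g\|)\|f-P_1f\|,$$
so $D$ is feasible for large $\Lambda$. Its variance is $(1-d)^2\langle g,K_\omega g\rangle$. Thus (7) becomes an equality in the limit, and dominated convergence applies.

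(c) Let $K^\circ$ be the operator for i.i.d. data, so that $c_1^2K^\circ\preceq K_\omega\preceq c_2^2K^\circ$. With $x=\mathrm{logit}\,\alpha$ and $x'=\mathrm{logit}\,\beta$, its kernel is
$$\{\min(\alpha,\beta)-\alpha\beta\}^2=v(\alpha)v(\beta)e^{-|x-x'|}.$$
Hence $\mathrm{tr}\,K^\circ=1$. The corresponding $k^*$ is the infimum of $\iint e^{-|x-x'|}d\mu\,d\mu$ over signed measures of mass one on $[\underline x,\overline x]=\mathrm{logit}\,J$.

The measure $\mu_0=\frac12(\delta_{\underline x}+\delta_{\overline x}+dx)$ has mass $N_J$ and satisfies $\int e^{-|x-x'|}d\mu_0(x')=1$ on this interval. By the Cauchy–Schwarz inequality, the infimum is $1/N_J$. This proves the statements about $N_{\rm eff}$.

Finally, for $0<z<1$, the operator $D=\sqrt zP_r+\min(\sqrt{za_\Lambda},1)(\mathbf I-P_r)$ is feasible. Its variance is strictly below $(1-\sqrt z)^2\mathrm{tr}\,K_\omega$ because $K_\omega$ has infinite rank. Thus $\mathcal I<c_s\bar k$. ∎

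Table 1 evaluates the bound at white noise. For the range $[0.05,0.95]$ used by Li (2024), $N_J<4$. In this setting no estimator can halve the worst-case root mean-square error of the best LW estimator, whatever the values of $s$, $r$ and $\Lambda$.

**Table 1.** Effective number of levels and largest MSE gain at white noise.

| $J$ | $[0.25,0.75]$ | $[0.10,0.90]$ | $[0.05,0.95]$ | $[0.01,0.99]$ |
|---|---|---|---|---|
| $N_J$ | 2.10 | 3.20 | 3.94 | 5.60 |
| Largest gain for $s=2$ | 1.81 | 2.53 | 3.00 | 3.97 |

*Remark.* Since $v$ is a polynomial, the argument for (7) applies, up to constants, to every $\nu$ and $\mathcal A$. It gives $\mathcal I>0$ whenever $\mathcal S\succeq c_1\mathbf I$. The minimax rate is then $n^{-2s/(2s+1)}$ even for spectra that are analytic in $\alpha$.

## 6 Extension to Geometric Decay

Fix $\gamma>0$. Replace $\tau^{2s}$ by $e^{2\gamma\tau}$ in (2), and replace $n^{2s/(2s+1)}$ by $n/\log n$ in (3). Denote the resulting risk by $\mathcal R_\gamma$.

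**Theorem 4.** *Assume (A3) for this constraint. For every $\mathcal A$, the minimum of $\mathcal R_\gamma$ over all estimators is $\bar k/\gamma$. It is attained by the LW estimator with $w_\tau=I\{\tau\le(\log n)/(2\gamma)\}$.*

*Proof.* See Appendix III. ∎

Over such classes, smoothing across quantiles has no first-order minimax benefit. The result resembles that of Golubev and Levit (1996) for analytic densities.

## 7 Concluding Remarks

Pooling frequencies and pooling levels have different effects. A frequency band contains a growing number of nearly independent periodogram ordinates. At a nondegenerate process, a range of levels contains the equivalent of a bounded number. Smoothness in the level therefore changes only the constant in the risk, and $\hat S_{BS}$ attains the best constant over the classes (2).

These conclusions concern first-order worst-case mean-square error on a fixed range of levels. They do not bound the gain at an individual process or in a small sample, and we make no claim that SAR attains the bound. Kullback–Leibler loss and levels that approach 0 or 1 are not treated.

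## Appendix I: On the Upper Bound

Fix a regular family. An event is *overwhelming* if its complement has probability $O(n^{-k})$ for every $k$, uniformly over the family and over any indices involved. Write $X\prec Y$ if $\{|X|\le n^\epsilon Y\}$ is overwhelming for each $\epsilon>0$. Bounds on all moments imply such relations, and they are preserved by maxima over polynomially many indices. Our losses are bounded by a fixed power of $n$, so the exceptional events do not affect the risks.

We use the product theorem for cumulants (Brillinger 1981, Theorem 2.3.2). It expresses a joint cumulant of products as a sum, over the indecomposable partitions of the table of factors, of the products of the cumulants of the cells.

Consider sums over a time interval $W$ whose terms are a centered interval indicator of $y_t$, or its product with one of $y_{t-\tau}$. Fix one time index and sum over the others cell by cell, using (A1). For any lags, this shows that
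$$\text{every joint cumulant of order }\ge2\text{ of such sums is }O(|W|).\tag{I.1}$$
There is an extra factor $|I_1|^{1-\epsilon}$ if one of the indicators is that of an interval $I_1$. Define
$$\xi_\tau(\alpha):=n^{-1/2}\sum_{t=1}^n\{u_t(\alpha)u_{t-\tau}(\alpha)-R(\tau,\alpha)\}.$$

**Lemma 1.** *For $0\le\tau\le2\sqrt n$, $\sup_{\alpha,\beta}|\hat R(\tau,\alpha,\beta)-R(\tau,\alpha,\beta)|\prec n^{-1/2}$. Moreover, $\sqrt n(\hat R_\tau-R_\tau)=\xi_\tau+\zeta_\tau+d_\tau$, where*
$$d_\tau(\alpha):=\sqrt n\{R(\tau,\hat q(\alpha))-R(\tau,\alpha)\}-\tau n^{-1/2}R(\tau,\hat q(\alpha)),$$
*and*
$$\sup_\alpha|\zeta_\tau(\alpha)|\prec n^{-1/6},\qquad\sup_\alpha\sum_{\tau\le2\sqrt n}|d_\tau(\alpha)|\prec1 .$$

*Proof.* By (I.1), the number of $t\in[-n,n]$ with $y_t$ in a given interval of length $1/n$ is $\prec1$. Rounding the levels to multiples of $1/n$ therefore changes each of the above sums by $\prec1$. It follows that the centered sums are $\prec|W|^{1/2}$ uniformly in the levels. In particular, $\sup_\alpha|\hat q(\alpha)-\alpha|\prec n^{-1/2}$.

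For $|\alpha'-\alpha|\le2n^{-1/3}$, the variance of $\xi_\tau(\alpha')-\xi_\tau(\alpha)$ is $O(n^{-(1-\epsilon)/3})$. Its cumulant of order $k\ge3$ is $O(n^{1-k/2})=O(n^{-k/6})$. These increments are thus uniformly $\prec n^{-1/6}$.

Since $\hat u_t(\alpha)=u_t(\hat q(\alpha))+\alpha-\hat q(\alpha)$, we have
$$\hat R(\tau,\alpha,\beta)-n^{-1}\sum_{t=\tau+1}^nu_t(\hat q(\alpha))u_{t-\tau}(\hat q(\beta))\prec n^{-1}.$$
The missing terms $t=1,\dots,\tau$ sum to $\tau R(\tau,\hat q(\alpha),\hat q(\beta))$ up to an error $\prec n^{1/4}$. This gives the bound on $\zeta_\tau$. It also gives the first assertion, because $R$ is Lipschitz in the levels. The bound on $d_\tau$ follows from (A1) with $k=2$. ∎

Let $T$ be defined as $\hat T$ is, with $r_k:=R(k,\alpha,\beta)$ in place of $\hat r_k$. It is block Toeplitz, and its symbol has kernel $|S(\omega,\alpha,\beta)|^2$. Let $\mu_j$ be the segment formed from $\sqrt nR_\tau$. Put $Z_j:=Y_j-\mu_j$ and $\bar\mu^2:=N^{-1}\sum_{j\in B}\|\mu_j\|^2$. Write $[\![X]\!]:=\|X\|_2+|\mathrm{tr}\,X|$.

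**Lemma 2.** *There is $c>0$ such that, with $e:=N^{-1/3}+n^{-c}$, every block satisfies*
$$[\![\hat T-T]\!]\prec e,\qquad\Big[\!\Big[N^{-1}\sum_jZ_j\otimes Z_j-T\Big]\!\Big]\prec e,\qquad\Big[\!\Big[N^{-1}\sum_j\mu_j\otimes Z_j\Big]\!\Big]\prec e\bar\mu .$$

*Proof.* The first bound follows from Lemma 1 and (A2). In the other two, Lemma 1 lets us replace the entries of $Z_j$ by $\xi_\tau$, since the average squared difference is $\prec n^{-1/3}+N^{-1}$. By Minkowski's inequality and $m\prec1$, it then suffices to bound the moments of the kernels pointwise. We have

$$\mathrm{Cov}\{\xi_\tau(\alpha),\xi_{\tau'}(\beta)\}=\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)\big(r_kr_{k-\tau+\tau'}+r_{k+\tau'}r_{k-\tau}+c_{k,\tau,\tau'}\big),\tag{I.2}$$

where the fourth cumulants $c_{k,\tau,\tau'}$ are absolutely summable over all three indices. These covariances therefore have bounded absolute row and column sums.

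Let $\tau_j$ and $\tau_j'$ be the lags in two fixed positions of segment $j$. The last two terms in (I.2) contribute $O(1)$ to the mean of $\sum_j\xi_{\tau_j}(\alpha)\xi_{\tau'_j}(\beta)$. By (A2), the first term contributes $N$ times the kernel of $T$, up to $O(Nn^{-c})$.

Apply the product theorem to the cumulant of order $l\ge2$ of this sum. View the cells of a partition as the vertices, and the $l$ rows as the edges, of a connected multigraph. If all cells are pairs, the graph is a cycle, and its contribution is $O(N)$.

Otherwise the edges form paths between the cells of size $k\ge3$, and each path contributes $O(N)$. Each such cell carries a cumulant $O(n^{1-k/2})$ and $k$ path ends. Since $N\le\sqrt n$,
$$n^{1-k/2}N^{k/2}\le N^{k/6}\qquad(k\ge3).\tag{I.3}$$
The contribution is thus $O(N^{l/3})$. In both cases it is $O(N^{l/2})$, so the centered sum is $\prec N^{1/2}$.

Finally, for a unit vector $(a_j)$, the sum $\sum_ja_j\xi_{\tau_j}(\beta)$ has bounded variance. By (I.3), its cumulant of order $k\ge3$ is $O(N^{k/6})$. The sum is therefore $\prec N^{1/6}$, which gives the third bound. ∎

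*Proof of the upper bound in Theorem 2.* Put $M:=n^{1/(2s+1)}$. For a block with first lag $\tau_B$, define
$$L(D):=N^{-1}\sum_{j\in B}\|(\mathbf I-D)Y_j-\mu_j\|^2 .$$
Let $\hat L$ be its value at the selected operator, which is $\hat D$ or $\mathbf I$. Then $n/2$ times the loss equals $\sum_BN\hat L$, plus a contribution $O(n^{1-s})=o(M)$ from the unused lags.

*Step 1: early blocks.* We have $\|\hat D\|_2\le\|\hat T\|_2/\lambda\prec1$ and $U(\hat D)\le U(0)=0$. The selected operator $D$ satisfies $U(D)\le\lambda$, so $\mathrm{tr}(D\hat VD^*)\prec1$. Consequently $\hat L\prec1$. For any fixed $\epsilon_0>0$, the blocks with $\tau_B\le M^{1-\epsilon_0}$ thus contribute $o(M)$.

*Step 2: an oracle inequality.* The remaining blocks satisfy $N\ge\lambda\tau_B/m$ and, by (2), $\bar\mu^2\prec n^{\epsilon_0}$. Choose $\epsilon_0$ so small that $e(1+\bar\mu)\prec n^{-c'}$ for some $c'>0$. Observe that
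$$L(D)-N^{-1}\sum_j\|Z_j\|^2-U(D)=-2\,\mathrm{tr}\Big\{D\Big(N^{-1}\sum_jY_j\otimes Z_j-\hat T\Big)\Big\}.$$
By Lemma 2, on an overwhelming event the right side is at most $\lambda/2$ in absolute value for $\mathbf I$, for $\hat D$, and for any given $D$ with $\|D\|_2^2=O(m)$. The selection rule then gives
$$\hat L\le L(\mathbf I)=\bar\mu^2\tag{I.4}$$
and $\hat L\le L(D)+\lambda\|D\|_2^2+2\lambda$. Expanding $L(D)$ and using Lemma 2 again yields
$$\hat L\le\mathrm{tr}\{(\mathbf I-D)T(\mathbf I-D)^*\}+N^{-1}\sum_j\|D\mu_j\|^2+O(\lambda m).\tag{I.5}$$

*Step 3: choice of $D$.* Fix $z\ge0$ and $\epsilon>0$. Finite-rank operators suffice in (4), because multiplying $D$ on the left by a projection preserves feasibility. By separability, a countable set of them suffices for all $\omega$. Monotone convergence and the continuity of $K_\omega$ then give an even step function $D(\omega)$, with feasible finite-rank values, whose variance averaged over $\omega$ is at most $\Phi(z)+\epsilon$.

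Let $D$ act on $H^m$ by applying $D(2\pi k/m)$ to the $k$-th discrete Fourier coefficient. Then $D$ is real and $\|D\|_2^2=O(m)$. By Parseval's identity,
$$\sum_j\|D\mu_j\|^2\le zn\sum_\tau\|R_\tau\|_A^2,$$
where $\tau$ runs over the lags of the block.

In the Fourier basis, the diagonal entries of $T$ are Fejér means of its symbol. On $\mathcal N_\delta$, their kernels are uniformly within $O(\delta)+o(1)$ of those of $K_{2\pi k/m}$. For small $\delta$ and large $n$, the trace in (I.5) is therefore at most $m\{\Phi(z)+2\epsilon\}$.

*Step 4: summation.* Fix $\kappa>0$ and a grid $0=x_0<\dots<x_*$, with $x_*$ so large that $\|f\|^2\le\kappa x_*^{2s}\|f\|_A^2$ on $\mathcal A$. If $\tau_B/M\in[x_i,x_{i+1})$, use (I.5) with $z=\kappa x_i^{2s}$. If $\tau_B\ge x_*M$, use (I.4). Since $n=M^{2s+1}$,

$$\frac1M\sum_BN\hat L\le\sum_i(x_{i+1}-x_i)\{\Phi(\kappa x_i^{2s})+2\epsilon\}+\kappa\sum_{\tau>M^{1-\epsilon_0}}\tau^{2s}\|R_\tau\|_A^2+o(1).$$

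By weak compactness of balls in $\mathcal A$, the norm $\|\cdot\|_A$ is lower semicontinuous on $H$. For small $\delta$, a fixed finite set of lags therefore contributes at least $Q(P_0)-\epsilon$ to $Q(P)$. The last sum is then at most $Q_*+\epsilon$.

Let $\epsilon\to0$ and refine the grid. This gives $\mathcal R(\hat S_{BS})\le2\{\kappa^{-1/(2s)}\mathcal I+\kappa Q_*\}$. Taking the infimum over $\kappa$ completes the proof. ∎

## Appendix II: On the Lower Bound

Fix $\epsilon\in(0,1)$ and put $\mathcal S_\epsilon:=(1-\epsilon)\mathcal S+\epsilon\mathbf I$. Let $K^\epsilon_\omega$ have kernel $|\langle\chi_\alpha,\mathcal S_\epsilon(\omega)\chi_\beta\rangle|^2$. Then $K^\epsilon_\omega\succeq(1-\epsilon)^2K_\omega$.

Let $\mathcal H$ be the real Hilbert space of Hermitian Hilbert–Schmidt operators on $\mathcal L$, identified with their kernels. The map
$$\Delta g(\alpha):=\langle\chi_\alpha,g\chi_\alpha\rangle=\int_0^\alpha\!\!\int_0^\alpha g$$
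is bounded from $\mathcal H$ to $W^1$, as differentiation shows. It has a bounded right inverse. To construct one, extend $f\in W^1$ linearly on each side of $J$ so that it vanishes at 0 and 1. Let $\tilde f$ be the derivative of this extension, and put
$$\Delta^-f:=\tfrac12(\tilde1\otimes\tilde f+\tilde f\otimes\tilde1).$$

Define $X_\omega:\mathcal H\to H$ by $X_\omega h:=\Delta\{\mathcal S_\epsilon(\omega)^{1/2}h\,\mathcal S_\epsilon(\omega)^{1/2}\}$. Its range is $W^1$, and $X_\omega X_\omega^*=K^\epsilon_\omega$. Let $X_\omega^+f$ be the solution of $X_\omega h=f$ of least norm. The *information* in the direction $f$ is

$$\iota_\omega(f):=\|X_\omega^+f\|_2^2=\min_{\Delta g=f}\mathrm{tr}\{\mathcal S_\epsilon(\omega)^{-1}g\,\mathcal S_\epsilon(\omega)^{-1}g\}\le C\|f\|_{W^1}^2.\tag{II.1}$$

Since $\mathcal S_\epsilon$ is continuous and bounded below, a small change in $\omega$ changes $\iota_\omega$ and $K_\omega^\epsilon$ by factors uniformly close to one.

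The next lemma is an infinite-dimensional form of the duality between linear minimax and Bayes estimation (compare Pilz 1986).

**Lemma 3.** *For $z>0$,*
$$\varphi(K^\epsilon_\omega,z)\le\sup\Big\{\sum_l\frac1{\iota_\omega(f_l)+(\Sigma^{-1})_{ll}}-z\sum_{l,l'}\Sigma_{ll'}\langle f_l,f_{l'}\rangle_A\Big\}.$$
*The supremum is over finite, possibly empty, $H$-orthonormal systems of polynomials $(f_l)$ and positive definite matrices $\Sigma$.*

*Proof.* Drop the index $\omega$. For a Hilbert–Schmidt operator $G:\mathcal H\to H$ and a finite list $\mathbf f$ of polynomials, put
$$\Psi(G,\mathbf f):=\|G\|_2^2+\sum_{f\in\mathbf f}\big(\|f-GX^+f\|^2-z\|f\|_A^2\big).$$
Write $\sum_{f\in\mathbf f}f\otimes f=\sum\Sigma_{ll'}f_l\otimes f_{l'}$ in an orthonormal basis of the span of $\mathbf f$. Let $\Upsilon$ be the Gram matrix of the $X^+f_l$. Completing the square gives
$$\inf_G\Psi(G,\mathbf f)=\mathrm{tr}\{(\Sigma^{-1}+\Upsilon)^{-1}\}-z\sum\Sigma_{ll'}\langle f_l,f_{l'}\rangle_A .$$
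The basis can be chosen to diagonalize $\Sigma^{-1}+\Upsilon$. It thus suffices to show that $\varphi\le c:=\sup_{\mathbf f}\inf_G\Psi$. Taking $G=X$ shows that $c$ is finite.

The functions $\Psi(\cdot,\mathbf f)$ are convex and continuous. They form a convex set, since lists can be rescaled and concatenated. Given $c'>c$ and finitely many lists, some $G$ makes all the corresponding functions smaller than $c'$. Otherwise, separation would give a convex combination that is everywhere at least $c'$.

The sublevel sets are weakly closed, and those of the empty list are weakly compact. Hence one $G$ satisfies $\Psi(G,\mathbf f)\le c$ for all $\mathbf f$. Rescaling $\mathbf f$ shows that $\|G\|_2^2\le c$ and $\|f-GX^+f\|^2\le z\|f\|_A^2$ for all polynomials $f$.

We may assume that $G$ vanishes on $\ker X$. It is then a Hilbert–Schmidt limit of operators $G'X$ with $G'$ of finite rank. By (II.1) and the density of polynomials, $D=\mathbf I-G'$ satisfies
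$$\|Df\|\le(\sqrt z+o(1))\|f\|_A\ \text{ on }\mathcal A,\qquad\|(\mathbf I-D)X\|_2^2\le c+o(1).$$
Multiplying $D$ by $1-o(1)$ makes it feasible in (4) and proves the lemma. ∎

A *design* consists of numbers $0<x_0<\dots<x_*$ and finitely many disjoint cells $(x_{i-1},x_i]\times\Omega$, where each $\Omega$ is an interval with closure in $(0,\pi)$. Each cell carries a finite $H$-orthonormal system of polynomials $(f_l)$.

Given $M$, let $\tau_i+1,\dots,\tau_i+N_i$ be the lags in $(x_{i-1}M,x_iM]$. For $1\le k\le N_i$, put $\omega_{ik}:=\pi k/(N_i+1)$ and
$$e_{ik}(\tau):=\{2/(N_i+1)\}^{1/2}e^{\mathrm i\omega_{ik}(\tau-\tau_i)}$$
on these lags, with $e_{ik}=0$ elsewhere. The sequences $\mathrm{Im}\,e_{ik}$ are orthonormal.

Let $j=(i,k,l)$ run over the triples for which $(x_i,\omega_{ik})$ lies in a cell and $f_l$ belongs to that cell. Write $e_j$, $\omega_j$ and $f_j$ accordingly. For $\theta$ in a cube $\max_j|\theta_j|\le C_0$, put
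$$f^\theta_\tau:=\sum_j\theta_j\,\mathrm{Im}\,e_j(\tau)\,f_j .$$

**Proposition 1.** *Fix a design, $C_0$ and $\epsilon'>0$. Let $M\to\infty$ with $M=O(n^c)$ for some $c<1/2$. For every sufficiently small $p>0$ and all large $n$, there are stationary laws $P_\theta$ with uniform marginals that have the following properties, uniformly in $\theta$.*

*(a) There are $\varpi=\varpi(p)$, tending to 1 as $p\to0$, and $\eta=O(M/\sqrt n)$ such that*
$$R_\tau=(1-\epsilon)(1-p)^\tau R^0_\tau+\varpi^2n^{-1/2}f^\theta_\tau+\sum_{k\ge2}\varrho_{k,\tau}\qquad(\tau\ge1).$$
*Here $\varrho_{k,\tau}=0$ for $\tau>k(x_*M+C)$, and $\sum_\tau\|\varrho_{k,\tau}\|_A^2\le C\eta^{2k-2}M/n$.*

*(b) These laws, over all $\theta$ and all large $n$, form a regular family. Given $\delta$, they meet the two closeness requirements of $\mathcal N_\delta$ if $\epsilon$ and $p$ are small and $n$ is large.*

*(c) The law of $(y_1,\dots,y_n)$ is within $o(1)$ in total variation of a marginal of a smooth model whose Fisher information for each $\theta_j$ is at most $\iota_{\omega_j}(f_j)+\epsilon'$.*

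*Proof.* We cut $P_0$ into independent stretches and couple distant stretches weakly. The coupling is a mixture transition scheme of the kind introduced by Raftery (1985). Constants may depend on all fixed quantities, including $p$.

*Step 1: smooth kernels.* Let $\mathcal F$ be the space of bounded real mean-zero functions on $[0,1]$ that are polynomial on $J$. Hermitian combinations of products from $\mathcal F$ are dense in $\mathcal H$, and $\Delta$ maps them to polynomials. If such a kernel $g'$ approximates the minimizer in (II.1) for a polynomial $f$, then so does $g=g'+\Delta^-(f-\Delta g')$. This kernel is of the same type and satisfies $\Delta g=f$ exactly.

By continuity in $\omega$, we can therefore choose kernels $g_j$ from a fixed finite collection, with $\Delta g_j=f_j$, for which the trace in (II.1) at $\omega_j$ is at most $\iota_{\omega_j}(f_j)+\epsilon'/2$. Represent them as Hermitian matrices in one finite orthonormal system $\phi=(\phi_a)$ from $\mathcal F$. The trace then equals $\mathrm{tr}(Wg_jWg_j)$, where
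$$W_{aa'}:=\langle\phi_a,\mathcal S_\epsilon(\omega_j)^{-1}\phi_{a'}\rangle .$$

*Step 2: runs and dual variables.* Start a new *run* at each integer independently with probability $p$. Call a run *active* if its length lies between $p^{-1/2}$ and $\ell_1:=\lceil p^{-2}\rceil$. Let $\varpi$ be the probability that a given site lies in an active run. It tends to one as $p\to0$.

A run of length $\ell$ has the following reference law $\mathbb P_\ell$. With probability $1-\epsilon$ its values are a stretch of $P_0$, and otherwise they are i.i.d. uniform. The label recording this choice is part of the run.

Let $\mathsf T_\ell\succeq\epsilon\mathbf I$ be the block Toeplitz operator on $\mathcal L^\ell$ with symbol $\mathcal S_\epsilon$. It maps $(h_t)$ to the vector of conditional expectations $\mathrm E\{\sum_{t'}h_{t'}(y_{t'})\mid y_t\}$ under $\mathbb P_\ell$. Apply $\mathsf T_\ell^{-1}$ to the vector with $\phi_a$ in position $t$ and zero elsewhere, and let $\psi_{t,a}$ be the corresponding sum. The mean-zero vectors $\psi_t=(\psi_{t,a})$ satisfy
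$$\mathrm E(\psi_t\mid y_{t'})=\phi(y_t)\,I(t=t').\tag{II.2}$$
Their covariances are the corresponding entries of $\mathsf T_\ell^{-1}$.

By (A3), $\mathsf T_\ell$ maps $(e^{\mathrm i\omega t}\mathcal S_\epsilon(\omega)^{-1}\phi_a)_t$ to $(e^{\mathrm i\omega t}\phi_a)_t$ up to an error of norm $o(\sqrt\ell)$, uniformly in $\omega$. For an active run $b$, put $z_b:=\sum_{t\in b}e^{\mathrm i\omega_jt}\psi_t$. Since $\|\mathsf T_\ell^{-1}\|\le1/\epsilon$ and $\omega_j$ stays away from 0 and $\pi$,
$$\mathrm E(\bar z_bz_b^T)=|b|\{W+o(1)\},\qquad\mathrm E(z_bz_b^T)=o(|b|)\qquad(p\to0).\tag{II.3}$$

The variables $\psi_t$ can be made bounded. First approximate $\psi_t$ in $L^2$ by a bounded mean-zero $\psi_t'$. The defects
$$h_{t'}(y_{t'}):=\phi(y_t)I(t=t')-\mathrm E(\psi'_t\mid y_{t'})$$
are bounded, centered and small in $L^2$. Now add $\epsilon^{-1}I(\text{label is i.i.d.})\sum_{t'}h_{t'}(y_{t'})$ to $\psi'_t$. This restores (II.2) exactly. For a close enough approximation, (II.3) is preserved.

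*Step 3: the process.* Put
$$G_\tau:=n^{-1/2}\sum_j\theta_j\,\mathrm{Im}\{e_j(\tau)g_j\}.$$
Let $|\cdot|$ denote the Frobenius norm. Parseval's identity on $2(N_i+1)$ points gives $\sum_\tau|G_\tau|^2=O(M/n)$. Hence $\sum_\tau|G_\tau|=O(M/\sqrt n)$.

For active runs $b$ and $b'$, with $b'$ earlier, define
$$h_{bb'}:=\sum_{t\in b,\,t'\in b'}\psi_t^TG_{t-t'}\psi_{t'},\qquad\pi_{bb'}:=C_1\sum_{t\in b,\,t'\in b'}|G_{t-t'}|,$$
where $C_1:=1+\sup|\psi_t|^2$. Thus $|h_{bb'}|\le\pi_{bb'}$.

Each active run $b$ independently selects at most one site, choosing $t'$ with probability $C_1\sum_{t\in b}|G_{t-t'}|$. If the selected site lies in an active run $b'$, then $b'$ is the *parent* of $b$. This has probability $\pi_{bb'}$. For large $n$ the total selection probability is small, so all ancestral lines are finite almost surely.

Draw each run without a parent from its reference law. Draw each other run, given its parent, with density $1+h_{bb'}/\pi_{bb'}$ relative to that law. This defines a stationary law $P_\theta$.

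The function $h_{bb'}$ integrates to zero in each argument. Every run therefore retains its reference law, and the marginals are uniform. Given the partition into runs and all earlier runs, an active run has conditional density $1+\sum_{b'}h_{bb'}$.

*Step 4: covariances.* Condition on the partition. Given the parents, different trees are independent, and each tree is a Markov field with doubly stochastic kernels. A given path between two runs occurs with probability equal to the product of its $\pi$'s. The joint density of two distinct active runs is therefore one plus the sum, over all possible connecting paths, of the composition of the kernels $h$ along the path.

Each composition has the form $\sum_{t\in b,\,t'\in b'}\psi_t^TA_{tt'}\psi_{t'}$, where $|A_{tt'}|$ is at most the product of the $\pi$'s. By (II.2), it contributes $\mathbf F(\alpha)^TA_{tt'}\mathbf F(\beta)$ to $\mathrm E\{u_t(\alpha)u_{t'}(\beta)\}$. Here $\mathbf F(\alpha):=\int_0^\alpha\phi$ is a fixed vector of polynomials on $J$.

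Put
$$\bar w(\tau):=C_1\ell_1\sum_{|k|\le2\ell_1}|G_{|\tau+k|}|,\qquad\eta:=\sup_\theta\sum_\tau\bar w(\tau)=O(M/\sqrt n).$$
Then $\pi_{bb'}\le\bar w(t-t')$ for all $t\in b$ and $t'\in b'$. Paths with $k$ edges thus have total weight at most $\bar w^{*k}(t-t')$. This convolution is supported in $|\tau|\le k(x_*M+2\ell_1)$. Its $\ell^1$ norm is at most $\eta^k$, and its $\ell^2$ norm is at most $C\eta^{k-1}\sqrt{M/n}$.

Now average over the partition. Two sites at lag $\tau$ share a run with probability $(1-p)^\tau$, which gives the first term in (a). When $G_\tau\ne0$, they lie in distinct active runs with probability $\varpi^2$, because activity depends only on sites within distance $\ell_1$. Since $\mathbf F^TG_\tau\mathbf F=n^{-1/2}f^\theta_\tau$ on $J$, paths with one edge give the second term. Longer paths give the $\varrho_{k,\tau}$. This proves (a).

The same bounds give
$$|S-S_0|\le\sum_{\tau\ne0}\rho_\tau\{1-(1-\epsilon)(1-p)^{|\tau|}\}+O(\eta).$$
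The law of $k$ consecutive observations is within $\epsilon+kp$ of that under $P_0$. These are the closeness statements in (b). Condition (A2) also follows, since $\sum_k(kM)^a\eta^k$ is bounded for small $a>0$.

*Step 5: information.* Reveal the partition, whose law does not depend on $\theta$, together with all runs meeting $[1,n]$. For an active run $b$ among these, write $\sum_{b'}h_{bb'}=H_b+H'_b$, where $H_b'$ collects the runs that end before time 1. The model in (c) gives the revealed runs the density $\prod_b(1+H_b)$.

Step 4 applies to both models. It shows that the covariances between $\psi$'s in different runs have absolute row sums $O(\eta)$. Only $O(M)$ of the $H'_b$ are nonzero, and each has mean square $O(\sum_\tau|G_\tau|^2)=O(M/n)$. Apply the chain rule, bounding each conditional Kullback–Leibler divergence by the chi-square divergence. The divergence between the two models is then $O(M^2/n)=o(1)$.

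In the new model, the score for $\theta_j$ is a sum of martingale differences. Its variance is at most $(1-\eta)^{-1}\sum_b\mathrm E(\partial_jH_b)^2$, where in each term $b$ has its reference law independently of earlier runs. Cross terms between different earlier runs contribute $O(\eta/n)$ for each $b$.

If all lags between $b$ and $b'$ lie in the support of $e_j$, then
$$\partial_jh_{bb'}=\Big\{\frac2{n(N_i+1)}\Big\}^{1/2}\mathrm{Im}\big(e^{-\mathrm i\omega_j\tau_i}z_b^Tg_j\bar z_{b'}\big).$$
Use $2(\mathrm{Im}\,w)^2=|w|^2-\mathrm{Re}\,w^2$ and (II.3). For small $p$, this gives
$$\mathrm E(\partial_jh_{bb'})^2\le\frac{|b||b'|}{n(N_i+1)}\{\mathrm{tr}(Wg_jWg_j)+\epsilon'/4\}.$$
For each $b$, these runs $b'$ have total length at most $N_i$. Only $O(1)$ other runs contribute, each by $O(1/(nM))$. Since $\sum_b|b|\le n+2\ell_1$, assertion (c) follows.

*Step 6: condition (A1).* Realize the construction with i.i.d. marks at the integers. Each mark contains the indicator that a run starts there, and uniform variables for the selection and the draw of that run.

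To compute $y_t$, read the marks of its run and of the next site. Then read the marks within distance $\ell_1$ of the selected site, if there is one, and continue along the ancestors. The set of sites read is finite. Neither this set nor $y_t$ changes when other marks are altered.

Take $k$ independent copies of the marks, and let $\mathcal E_t$ be the union of the $k$ sets read for $y_t$. Join $t$ and $t'$ by an edge if $\mathcal E_t\cap\mathcal E_{t'}\ne\emptyset$. We use the replica formula (Good 1975; Sylvester 1975)
$$\mathrm{cum}(V_1,\dots,V_k)=k^{-1}\mathrm E\prod_{j=1}^k\sum_{l=1}^ke^{2\pi\mathrm il/k}V_j^{(l)},$$
where $V_j=I(y_{t_j}\in I_j)$, $t_1=0$, and superscripts indicate copies.

Consider the event that, in the graph induced on $t_1,\dots,t_k$, the component of $t_1$ consists of a specified set of $k'<k$ indices, and their sets $\mathcal E$ have a specified union. Permute the copies cyclically on this union. This preserves both the measure and the event, and it multiplies the product by $e^{\pm2\pi\mathrm ik'/k}\ne1$. The event therefore contributes zero.

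Let $W_k$ be the number of connected tuples $(0,t_2,\dots,t_k)$. By Hölder's inequality, the sum in (A1) is at most
$$C|I_1|^{1-\epsilon}(\mathrm EW_k^{1/\epsilon})^\epsilon .$$
It remains to bound the moments of $W_k$ uniformly in $n$ and $\theta$. We keep the same graph throughout.

We have $W_k^l\le W_{l(k-1)+1}$. In each connected tuple, choose a spanning tree rooted at a vertex of largest degree, and shift this root to 0. Stationarity gives $\mathrm EW_l\le l^{l-1}\mathrm E\deg(0)^{l-1}$, where the degree counts the vertex itself.

Put $n_x:=\#\{t:x\in\mathcal E_t\}$. Since $\deg(0)\le\sum_{x\in\mathcal E_0}n_x$, stationarity also gives
$$\mathrm E\deg(0)^l\le\mathrm E\sum_{x\in\mathcal E_0}\big(|\mathcal E_0|^{2l-1}+n_x^{2l-1}\big)=\mathrm E|\mathcal E_0|^{2l}+\mathrm En_0^{2l}.$$
These last moments may be bounded in one copy at a time. Run lengths and numbers of ancestors have geometric tails, which bounds the moments of $|\mathcal E_0|$.

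Site 0 is read by the runs containing 0 or $-1$, by runs that select a site within distance $\ell_1$ of 0, and by descendants of the latter. Given the partition, the selections are independent. The expected number falling in any set of at most $2\ell_1+1$ sites is $O(\eta)$. The selecting runs and their descendants are therefore dominated by a subcritical Galton–Watson process with Poisson offspring of mean $O(\eta)$. Each of them has at most $\ell_1$ sites. All moments of $n_0$ are thus bounded, which proves (A1). ∎

*Proof of Theorem 1.* We may assume $\mathcal I>0$. Fix $\delta$, take $\epsilon$ small, and let $M=n^{1/(2s+1)}$.

Apply Lemma 3 in each cell of a fine design, with $z=x_i^{2s}$. Replace the Gaussian law $N(0,\Sigma)$ of the cell by a smooth, symmetric, compactly supported density. Choose it with covariance close to $\Sigma$ and Fisher matrix $\mathcal J$ close to $\Sigma^{-1}$. Give the cell the weight $\sigma:=(x_i-x_{i-1})|\Omega|/\pi$, and put
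$$\mathcal B:=\sum_{\rm cells}\sigma\sum_l\frac1{\sup_{\omega\in\Omega}\iota_\omega(f_l)+\epsilon'+\mathcal J_{ll}},\qquad\mathcal C:=\sum_{\rm cells}\sigma\,x_i^{2s}\,\mathrm E\Big\|\sum_l\theta_lf_l\Big\|_A^2 .$$
By monotonicity in $z$ and continuity in $\omega$, we can arrange that $\mathcal B-\mathcal C\ge(1-\epsilon)^3\mathcal I$.

Multiply all the $x_i$ by the number $t$ for which $t^{2s+1}\mathcal C=(1-\epsilon)Q_*$. This turns $\mathcal B$ into
$$t\mathcal B\ge(1-\epsilon)^3(t\mathcal I+t^{-2s}Q_*)\ge(1-\epsilon)^3\,\Pi(\mathcal I)/2 .$$

Apply Proposition 1 to the rescaled design. Draw the vectors $(\theta_{ikl})_l$ independently from the densities of their cells. By the law of large numbers,
$$n^{-1}\sum_\tau\tau^{2s}\|f^\theta_\tau\|_A^2\le(1-\epsilon)Q_*+o_P(1).$$
In the norm defining $Q$, the remainder in Proposition 1(a) is $O(\sum_{k\ge2}k^s\eta^{k-1})=o(1)$. The inner product of the other two terms tends to zero, because $f_\tau^\theta=0$ for $\tau\le x_0M$ and $Q(P_0)<\infty$. Thus $P_\theta\in\mathcal N_\delta$ with prior probability tending to one.

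Let $\check R_\tau$ be the cosine coefficients, normalized as in (1), of an arbitrary estimator. Define $\hat\theta_j$ by truncating
$$\sqrt n\,\varpi^{-2}\sum_\tau\mathrm{Im}\,e_j(\tau)\,\big\langle\check R_\tau-(1-\epsilon)(1-p)^\tau R^0_\tau,\ f_j\big\rangle$$
to $[-C_0,C_0]$. Bessel's inequality and Proposition 1(a) show that $n/2$ times the loss is at least $\varpi^4|\hat\theta-\theta|^2-o(M)$.

We always have $|\hat\theta-\theta|^2=O(M)$. Discarding the $\theta$ with $P_\theta\notin\mathcal N_\delta$, or passing to the model in Proposition 1(c), therefore changes its Bayes expectation by $o(M)$.

The van Trees inequality (Gill and Levit 1995) bounds $\mathrm E(\hat\theta_j-\theta_j)^2$ below by the reciprocal of the sum of the average Fisher information for $\theta_j$ and the prior information for $\theta_j$. Summing over $j$ gives $\mathrm E|\hat\theta-\theta|^2\ge Mt\mathcal B-o(M)$. Consequently,
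$$\liminf_{n\to\infty}\ \frac nM\sup_{P_\theta\in\mathcal N_\delta}\mathrm{MSE}(\hat S,P_\theta)\ge\varpi^4(1-\epsilon)^3\,\Pi(\mathcal I).$$
Let $p\to0$ and then $\epsilon\to0$. ∎

## Appendix III: On Lag-Window Estimators

On a regular family in $\mathcal N_\delta$, formula (I.2) gives
$$\sum_{\tau\le h}\big|\mathrm E\|\xi_\tau\|^2-\bar k\big|\le C\delta h+o(h)\qquad(h\to\infty,\ h\le\sqrt n),\tag{III.1}$$
where $C$ depends only on $P_0$ and $\nu$.

*Proof of Theorem 3(a).* Let $M=n^{1/(2s+1)}$. By Lemma 1 and (III.1), any set of lags below a fixed multiple of $M$ contributes
$$\sum_\tau\{w_\tau^2\bar k+(1-w_\tau)^2n\|R_\tau\|^2\}+O(\delta M)+o(M)\tag{III.2}$$
to $(n/2)\mathrm{MSE}$, uniformly in the weights.

Take $w_\tau=\{1-\sqrt\kappa(\tau/M)^s\}_+$. The variance terms sum to $M\{\kappa^{-1/(2s)}c_s\bar k+o(1)\}$. Now reset $w_\tau=1$ for $\tau\le\sqrt M$, which costs $o(M)$. As in Step 4 of Appendix I, the bias terms over all lags are then at most $\kappa M(Q_*+\epsilon)$ for small $\delta$. The best $\kappa$ gives $\mathcal R\le\Pi(c_s\bar k)$.

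For the converse, apply Proposition 1 with the single polynomial $v$ in every cell. Let the cells cover all but an arbitrarily small part of $(0,\pi)$. Give the $\theta_j$ independent random signs, with $\theta_j^2=\sigma^2(x_i)$, where $\sigma^2(x):=\bar k(x^{-s}-1)_+$. Since $\sum_k\{\mathrm{Im}\,e_{ik}(\tau)\}^2=1$, the prior mean of $n\|R_\tau\|^2$ is arbitrarily close to $\sigma^2(\tau/M)$ in average absolute difference over the lags of the design.

Whatever the weights, $w^2\bar k+(1-w)^2\sigma^2\ge\bar k\sigma^2/(\bar k+\sigma^2)$. Moreover,
$$\int_0^1\frac{\bar k\,\sigma^2(x)}{\bar k+\sigma^2(x)}\,dx-\int_0^1x^{2s}\sigma^2(x)\,dx=c_s\bar k .$$
These two integrals play the roles of $\mathcal B$ and $\mathcal C$. Rescale the design as in the proof of Theorem 1 and average (III.2) over the prior. This gives $\mathcal R\ge\Pi(c_s\bar k)$. ∎

*Proof of Theorem 4.* Let $M=(\log n)/(2\gamma)$. For the stated estimator, lags beyond $M$ contribute $O(1/n)$. By Lemma 1 and (III.1), the upper bound follows once we show that $\mathrm E\sum_{\tau\le M}\|d_\tau\|^2=O(1)$.

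The map $\alpha\mapsto(R(\tau,\alpha))_{\tau\ge1}$ has bounded norm in the $\ell^2$-valued space $W^1$. Let $\mathcal M$ be the Hardy–Littlewood maximal function of the norm of its derivative. Then $\|\mathcal M\|=O(1)$ and
$$\sum_\tau|R(\tau,\alpha')-R(\tau,\alpha)|^2\le C|\alpha'-\alpha|^2\mathcal M(\alpha)^2\qquad(\alpha,\alpha'\in J).$$
The fourth-moment bound from (I.1) gives $\Pr\{|\hat q(\alpha)-\alpha|>x\}\le C(nx^2)^{-2}$. Hence $n\mathrm E|\hat q(\alpha)-\alpha|^2=O(1)$.

This controls the first term of $d_\tau$ at levels farther than $n^{-1/3}$ from the ends of $J$, where the event $\hat q(\alpha)\in J$ is overwhelming. The remaining levels contribute $o(1)$ by Lemma 1. The second term of $d_\tau$ also contributes $o(1)$.

For the lower bound, note that polynomials are dense in $W^1$ for the norm $\iota_\omega^{1/2}$, by (II.1). In an increasing sequence of polynomial spaces, choose bases that are orthonormal in $H$ and orthogonal for $\iota_\omega$. Then
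$$\sum_l\frac1{\iota_\omega(f_l)}\longrightarrow\|X_\omega\|_2^2=\mathrm{tr}\,K^\epsilon_\omega\ge(1-\epsilon)^2\,\mathrm{tr}\,K_\omega .$$
Take $x_0$ near 0, $x_*<1$ near 1, and priors with small $\mathcal J$. This yields a design with $\mathcal B\ge(1-\epsilon)^3\bar k$.

In the norm defining the new $Q$, the last two terms in Proposition 1(a) are bounded by
$$\sum_{k\ge1}\big(CMn^{(x_*-1)/2}\big)^k=o(1).$$
Thus every $P_\theta$ eventually belongs to $\mathcal N_\delta$. The van Trees argument of Appendix II gives a maximal MSE of at least $\{2\varpi^4\mathcal B-o(1)\}M/n$. Letting $p$ and $\epsilon$ tend to zero shows that $\mathcal R_\gamma\ge\bar k/\gamma$. ∎
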